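# The Reliability Function of Active Two-Sample Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

In active two-sample testing, features are free and each label must be queried. Li et al. (2024) query the features with the two most extreme class posteriors, because a fixed mixture of these maximizes mutual information. We ask which query maximizes the testing power itself. For a budget of $n$ labels and a significance level $e^{-nR}$, we determine the best exponent of the Type II error over all adaptive tests, for every $R$ between zero and the maximal mutual information. The exponent is the value of a convex program, which we solve by one scalar differential equation. An explicit switching rule attains it, using the anytime-valid statistic of Li et al. If the class prior is known, reacting to labels cannot improve the exponent. With an unknown prior, we show that it strictly improves the exponent at every such $R$, unless the two extreme posteriors sum to one. The optimum then lies strictly between the sphere-packing and Haroutunian exponents.

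## 1 Introduction

A two-sample test decides whether a feature $\mathbf S$ is independent of a binary label $Z$. Li et al. (2024) study this problem when an analyst holds many unlabeled features but can afford few labels. Their null hypothesis leaves the class prior unspecified. Their *bimodal query* labels the features at which $P(Z=1\mid\mathbf s)$ is smallest or largest, and their Theorem 5.4 shows that a suitable fixed mixture of these two extremes yields the largest mutual information (MI), denoted $I^*$.

MI is the typical rate at which evidence accumulates. With $n$ labels, it tells us that a level $e^{-nR}$ can be reached when $R<I^*$. It does not tell us how often the budget runs out first, which depends on atypical label sequences. **We ask how small this Type II error can be, and whether an analyst who already knows where the extremes are should still look at the labels when choosing between them.**

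One might expect the answer to the second question to be no, since she has nothing left to learn about the alternative. However, the unknown prior forces her to use both extremes, and a shortfall of evidence is less likely at one than at the other. She can exploit this difference.

Our contributions are the following.

- We determine the optimal Type II error exponent for every $0<R<I^*$ (Theorem 5.2).
- We attain it with an anytime-valid test (Theorem 5.1). After a fixed opening block, the test queries the purer extreme when the evidence is ahead of a computed schedule, and the noisier extreme otherwise.
- We show that this test strictly beats every query that ignores the labels, except when the extremes are symmetric (Theorem 5.3).
- We show that a test which achieves the maximal MI at every alternative must give up this entire gain (Theorem 5.4).

## 2 Related Works

The bimodal query is due to Li et al. (2022), and the sequential statistic of Li et al. (2024) extends that of Lhéritier and Cazals (2018). Hsu and Shekhar (2025) bound the expected sample size of a test that chooses among data sources. Ramdas (2026) studies growth rates and miss exponents of anytime-valid two-sample tests for a given limiting allocation.

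The closest results concern channel discrimination. Hayashi (2009) proved that adaptive inputs do not improve the trade-off between the two error exponents for two simple hypotheses. This covers our problem when the prior is known. Cooney et al. (2016) test a channel against all constant channels and identify MI as the Stein exponent. Bergh et al. (2023) show that adaptivity does not improve the Stein exponent for convex sets of classical channels. These Stein exponents correspond to the endpoints of our curve. Our null is convex, yet adaptivity helps everywhere between the endpoints. For several simple hypotheses, Nitinawarat et al. (2013) give an example of an adaptive gain, along with upper and lower bounds on the adaptive exponent. Here we find the adaptive exponent exactly.

Our two benchmarks come from channel coding. They are the sphere-packing exponent (Shannon et al., 1967), whose connection to testing is classical (Blahut, 1974), and the exponent of Haroutunian (1977). Our converse extends Haroutunian's change of measure to time-varying laws.

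For two Bernoulli arms, Azriel et al. (2012) find the best fixed allocation at a fixed level, which corresponds to $R=0$. Degenne (2023) and Wang et al. (2024) prove limits on what one algorithm can achieve at all instances of best-arm identification. Theorem 5.4 is in the same spirit.

Playing safe when ahead and taking risks when behind goes back to Dubins and Savage (1965). Wagner et al. (2020) use this idea to improve second-order coding rates. Our potential argument is in the style of Blackwell (1956), and the arithmetic–geometric mean step in Appendix B parallels the two-sample e-variable of Turner et al. (2024).

## 3 Problem Statement and Preliminaries

### 3.1 Notations

Logarithms are natural. We write $h$ for the binary entropy, $D(\cdot\|\cdot)$ for the binary relative entropy, and $\ell(y)=\log\frac{y}{1-y}$. The i.i.d. Bernoulli($y$) likelihood of the labels $z^t$ is $B_y(z^t)$.

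For $0<u<v<1$, define $\theta(u,v)\in(u,v)$ by
$$\ell(\theta(u,v))=\frac{h(u)-h(v)}{v-u}.$$
The largest MI obtainable by mixing posteriors $u$ and $v$ is the channel capacity
$$I^*(u,v)=\min_\theta\max\{D(u\|\theta),D(v\|\theta)\}.$$
The minimum is attained at $\theta(u,v)$, where the two divergences agree.

### 3.2 The problem

The pool consists of $N$ i.i.d. features, and their labels are conditionally independent.

- Under $H_0$, $P(Z=1\mid\mathbf s)=\theta$ for an unknown $\theta\in[0,1]$.
- Under $H_1$, $P(Z=1\mid\mathbf s)=\eta(\mathbf s)$.

Let $a$ and $b$ be the essential infimum and supremum of $\eta(\mathbf S)$. **Throughout, we assume $0<a<b<1$, $N/n\to\infty$, and $0<R<I^*:=I^*(a,b)$.** After renaming the classes, we may assume $a+b\le1$, so that $a$ is the purer extreme.

> **The reliability problem.** An analyst knows $\eta$ and sees the pool. She queries at most $n$ labels, with arbitrary adaptivity and randomization. Her Type I error must be at most $\alpha=e^{-nR}$ under every null. Find the exponent of $\beta_n$, the infimum of her Type II error.

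Thus $1-\beta_n$ is the power envelope. It also bounds the power of every test that has to learn $\eta$.

### 3.3 Two sources and label-blind queries

In the *two-source model*, a *low* query returns a fresh Bernoulli($a$) label under $H_1$, and a *high* query returns a fresh Bernoulli($b$) label. Under $H_0$, both return Bernoulli($\theta$) labels. This models a bimodal query with an unlimited supply of extremes. Appendix C reduces the pool problem to it.

A query scheme is *label-blind* if its choices of features do not depend on the observed labels. The fair-coin bimodal query run with the true posterior is label-blind, and so is sampling from the MI-maximizing mixture.

## 4 A Switching Bimodal Query

### 4.1 Profiles

Represent the budget by $[0,1]$. High queries fill this interval from the left and low queries fill it from the right, until they meet at a *split* $p$.

A *profile* is a pair of measurable functions $u,v:[0,1]\to[0,1]$. It describes a possible run of labels: position $x$ has label frequency $v(x)$ if a high query fills it, and $u(x)$ otherwise. Let $f_p$ equal $v$ on $[0,p]$ and $u$ on $(p,1]$. Put $m(p)=\int_0^1f_p$ and
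$$J(p)=h(m(p))-\int_0^1h(f_p)=\min_\theta\int_0^1D(f_p\|\theta),$$
$$K(p)=\int_0^pD(v\|b)+\int_p^1D(u\|a).$$
Here $J(p)$ measures the evidence against $H_0$, and $K(p)$ measures how unlikely the run is under $H_1$. Both are convex in the profile. For constant profiles we write $J(p;u,v)$ and $K(p;u,v)$.

> **The profile program.**
> $$E(R)=\inf\Big\{\max_pK(p)\ :\ J(p)\le R\text{ for all }p\in[0,1]\Big\},\tag{1}$$
> where the infimum is over all profiles.

### 4.2 The switching profile

Let $t_0\in(a,b)$ solve $D(t_0\|a)=D(t_0\|b)$, and call the common value $c_0$. For $0<c<c_0$, define $U(c)\in(a,t_0)$, $V(c)\in(t_0,b)$ and $\Theta(c)$ by
$$D(U(c)\|a)=D(V(c)\|b)=c,\qquad \Theta(c)=\theta(U(c),V(c)).$$
For $a\le u<t_0<v\le b$, put
$$\rho_a(u,v)=\frac{D(v\|a)-D(v\|b)}{D(v\|u)}-1,\qquad
\rho_b(u,v)=\frac{D(u\|b)-D(u\|a)}{D(u\|v)}-1.\tag{2}$$
These will serve as the prices, in log-probability, of losing a unit of evidence at each extreme.

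**Definition 4.1 (Switching profile).** Let $0<p_1\le p_2\le1$. Let $c:[0,1]\to(0,c_0)$ be Lipschitz, nonincreasing, and constant on each of $[0,p_1]$ and $[p_2,1]$. The profile $u=U\circ c$, $v=V\circ c$ is a *switching profile* for $R$ if

1. $\frac{d}{dx}\Theta(c(x))=V(c(x))-U(c(x))$ on $(p_1,p_2)$;
2. $m(p_1)=\Theta(c(p_1))$ and $J(p_1)=R$;
3. $\rho_a\ge\rho_b$ at the pair $(u(1),v(0))$, with equality if $p_2<1$.

**Proposition 4.2.** *A switching profile exists for every $0<R<I^*$. If $a+b<1$, it can be chosen with $p_1<p_2$ and $c$ strictly decreasing on $[p_1,p_2]$. Every switching profile is feasible in (1) and satisfies*
$$m(p)=\Theta(c(p)),\qquad J(p)=R\qquad(p_1\le p\le p_2).\tag{3}$$

Appendix A constructs the profile by quadratures.

### 4.3 The query and its statistic

Fix a switching profile, and write $u_k=u(k/n)$ and $v_k=v(k/n)$.

> **Algorithm 1: Switching bimodal query**
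>
> Set $i=1$, $j=n$ and $M=G=0$. For $t=1,\dots,n$:
>
> 1. Compute the lead $Y=G-\ell(\theta(u_j,v_i))\,M$.
> 2. If $i<\lfloor np_1\rfloor$, choose high. Otherwise, if $j>\lceil np_2\rceil$, choose low. Otherwise, **choose low if $Y>0$ and high if $Y\le0$**.
> 3. For a high query, set $q_t=v_i$ and increase $i$ by one. For a low query, set $q_t=u_j$ and decrease $j$ by one.
> 4. Observe $z_t$. Add $z_t-q_t$ to $M$, and add $\ell(q_t)(z_t-q_t)$ to $G$.
> 5. Reject $H_0$ and stop if the statistic $w_t$ in (4) is at most $\alpha$.
>
> Retain $H_0$ if the loop ends.

To define the statistic, let
$$\bar q_r=\frac1n\Big(\sum_{k\le r}v_k+\sum_{k>r}u_k\Big),\qquad
\Gamma=\{\ell(k/n)-\ell(\bar q_r):1\le k<n,\ 0\le r\le n\}.$$
For real $\gamma$, let $Q^\gamma$ be the law of label sequences that predicts $z_t=1$ with log-odds $\ell(q_t)+\gamma$. Let $Q$ be the average of $Q^\gamma$ over $\gamma\in\Gamma$. We use
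$$w_t=\frac{\max_\theta B_\theta(z^t)}{Q(z^t)}.\tag{4}$$
This is the statistic of Li et al. (2024), with the conditional probabilities of $Q$ as the predictor.

## 5 The Reliability of Active Two-Sample Testing

### 5.1 Validity and power of the switching query

**Theorem 5.1.** *In the two-source model, Algorithm 1 satisfies $P_0(\exists t\le n:w_t\le\alpha)\le\alpha$ under every null. There is a constant $C$, independent of $n$, such that for all large $n$ its Type II error is at most*
$$n^{C}\exp\Big(-n\int_0^1c(x)\,dx\Big).$$

The proof in Appendix B uses a potential that stays bounded below along every label sequence.

### 5.2 The optimal exponent

**Theorem 5.2.** *For every $0<R<I^*$ and every switching profile for $R$,*
$$\lim_{n\to\infty}-\frac1n\log\beta_n=E(R)=\int_0^1c(x)\,dx.$$

In (1), the split may be chosen with the whole profile in view. The theorem shows that an analyst who sees only past labels loses nothing in the exponent.

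### 5.3 The gain from reacting to labels

Define
$$E_p(R)=\min\{K(p;u,v):J(p;u,v)\le R\},\qquad E_{\rm sp}(R)=\sup_pE_p(R),$$
where the minimum is over constants $u,v\in[0,1]$. Let $E_{\rm H}(R)$ be the value of (1) restricted to constant profiles. Then $E_{\rm sp}$ and $E_{\rm H}$ are the sphere-packing and Haroutunian exponents of the binary channel with rows $a$ and $b$.

**Theorem 5.3.** *The optimal exponent among label-blind tests is $E_{\rm sp}(R)$. If $a+b=1$, then $E_{\rm sp}(R)=E(R)=E_{\rm H}(R)$. If $a+b\ne1$, then*
$$E_{\rm sp}(R)<E(R)<E_{\rm H}(R)\qquad\text{for every }0<R<I^*.$$

The first sentence is the classical sphere-packing calculation, included for comparison.

**Remark.** For a known prior $\theta$, Theorem 2 of Hayashi (2009) gives the exponent $\max_{\mu\in\{a,b\}}\min\{D(y\|\mu):D(y\|\theta)\le R\}$, attained by querying only one extreme. The minimum of this expression over $\theta$ is $E_{\rm H}(R)$. Hence, for asymmetric extremes, an unknown prior is strictly harder than the hardest known prior, even with full adaptivity.

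### 5.4 Maximal MI and maximal power conflict

Algorithm 1 uses the values $a$ and $b$. Some dependence on the alternative is unavoidable.

**Theorem 5.4.** *Consider a sequence of two-source tests of level $e^{-nR}$ whose power tends to one at every pair $0<u<v<1$ with $I^*(u,v)>R$. At each such pair $(a,b)$, their Type II errors $\beta_n'$ satisfy*
$$\limsup_{n\to\infty}-\frac1n\log\beta_n'\le E_{\rm sp}(R).$$

Such tests miss the envelope at every asymmetric pair. Since $E(R)>0$ whenever $R<I^*$, no single sequence of tests attains the envelope at all pairs.

## 6 An Example with a Rare Class

We illustrate the formulas by letting $a\to0$ and then $b\to0$, with $R=0.02\,b$. No proof depends on this section.

In the first limit, $u$ tends to zero. Where $\rho_a=\rho_b$, equation (8) below forces $u$ to be at most a positive power of $a$, so $D(u\|a)\to0$. The switching stage therefore continues until $v=b$ or $x=1$.

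In the second limit, write $v=by$. Then $\theta(0,v)\sim v/e$ and $D(v\|b)/b\to g(y)=y\log y-y+1$. Definition 4.1 gives $p_1=1/e$, $p_2=1$ and $y(x)=0.02\exp(\max\{1,ex\})$. Consequently,
$$\frac{E}{b}\to\int_0^1g(y(x))\,dx,\qquad
\frac{E_p}{b}\to p\,g\Big(\min\Big\{1,\frac{0.02}{p\log(1/p)}\Big\}\Big),\qquad
\frac{E_{\rm H}}b\to g(0.02e).$$

| Design | Limit of exponent$/b$ |
|---|---|
| MI-maximizing split, $p=1/e$ | 0.29 |
| Equal split | 0.39 |
| Best label-blind split, $p\approx0.77$ | 0.52 |
| **Switching query (optimal)** | **0.66** |
| Upper bound from the hardest known prior | 0.79 |

The optimal exponent exceeds the best label-blind exponent by about 28%. It is more than twice that of the MI-maximizing split.

## 7 Conclusion

We determined the trade-off between the two error exponents of active two-sample testing with a large pool. The two extreme posteriors suffice, as does the statistic of Li et al. (2024) with a suitable predictor. Unless the extremes are symmetric, the choice between them must respond to the evidence collected so far. The results concern the power envelope and do not account for the cost of learning $\eta$. Pools of size proportional to the budget remain open.

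## A Proof of Proposition 4.2 and Its Preliminaries

### A.1 Identities and two lemmas

For a pair $(u,v)$, put
$$\tau=\ell(\theta(u,v)),\qquad \kappa=\frac{D(v\|b)-D(u\|a)}{v-u}.$$
For every $y\in(0,1)$, we have $(v-u)(\tau-\ell(y))=D(v\|y)-D(u\|y)$. Taking $y=u,v,a,b$ turns (2) into
$$\rho_a=\frac{\ell(u)-\ell(a)-\kappa}{\tau-\ell(u)},\qquad
\rho_b=\frac{\ell(b)-\ell(v)+\kappa}{\ell(v)-\tau}.\tag{5}$$
Differentiating $\tau$ and $\kappa$ gives
$$\partial_u\tau=\frac{\tau-\ell(u)}{v-u},\quad
\partial_v\tau=\frac{\ell(v)-\tau}{v-u},\quad
\partial_u\kappa=-\rho_a\partial_u\tau,\quad
\partial_v\kappa=-\rho_b\partial_v\tau.\tag{6}$$
The numerators in (2) are $\lambda(v-t_0)>0$ and $\lambda(t_0-u)>0$, where $\lambda=\ell(b)-\ell(a)$. Hence
$$\partial_u\rho_a>0,\qquad\partial_v\rho_b<0.\tag{7}$$
At $(U(c),V(c))$ we have $\kappa=0$, so $\rho_a,\rho_b>0$ there by (5).

**Lemma A.1.** *At every zero of $\rho_a-\rho_b$, both of its partial derivatives are positive. Consequently, it has at most one zero on each horizontal or vertical line, and the inequality $\rho_a\ge\rho_b$ persists when $u$ or $v$ increases.*

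*Proof.* At a zero, $(v-t_0)/D(v\|u)=(t_0-u)/D(u\|v)$. Adding numerators and denominators shows that both ratios equal $1/(\ell(v)-\ell(u))$. Thus
$$1+\rho_a=1+\rho_b=\frac{\lambda}{\ell(v)-\ell(u)}.\tag{8}$$
Moreover,
$$\partial_v\log(1+\rho_a)=\frac1{v-t_0}-\frac{\ell(v)-\ell(u)}{D(v\|u)}=0,$$
and likewise $\partial_u\log(1+\rho_b)=0$. Now apply (7). ∎

**Lemma A.2.** *If $a+b<1$, then $\rho_a>\rho_b$ at $(U(c),V(c))$, and $\Theta'(c)<0$, for all $0<c<c_0$.*

*Proof.* Write $u=U(c)$, $v=V(c)$ and $\theta=\Theta(c)$. Suppose that $\rho_a=\rho_b=\rho$. By (5),
$$\ell(a)=(1+\rho)\ell(u)-\rho\ell(\theta),\qquad
\ell(b)=(1+\rho)\ell(v)-\rho\ell(\theta).\tag{9}$$
For $Z\sim\text{Bernoulli}(\theta)$, let $\Lambda_y=B_y(Z)/B_\theta(Z)$. Equation (9) gives
$$D(u\|a)=\log\mathbb E\Lambda_u^{1+\rho}-\rho D(u\|\theta),$$
and the same identity with $(v,b)$ in place of $(u,a)$. Since $D(u\|a)=D(v\|b)$ and $D(u\|\theta)=D(v\|\theta)$, the laws of $\Lambda_u$ and $\Lambda_v$ give equal integrals to
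$$1,\qquad y,\qquad y\log y,\qquad y^{1+\rho}.$$

A nonzero linear combination of these functions is either affine or has a second derivative with at most one positive zero. By Rolle's theorem, it has at most three positive zeros. The evaluation matrix at any four distinct positive points is therefore invertible. The two laws have at most four atoms in total, so they coincide.

Comparing their masses above one gives $\theta=1/2$, and comparing the atoms gives $u+v=1$. Then (9) gives $a+b=1$, a contradiction.

The set of admissible triples $(a,b,c)$ with $a+b<1$ is connected, so $\rho_a-\rho_b$ has one sign on it. To find the sign, take $b=2/3$ and $c=D(\frac12\|\frac23)$, and let $a\to0$. Then $v=1/2$, $u\to0$ and $\theta\to1/5$, so $\rho_b$ stays bounded. Convexity gives $\ell(u)-\ell(a)\ge c/u$, so $\rho_a\to\infty$ by (5). Thus $\rho_a>\rho_b$.

Finally, $U'=1/(\ell(u)-\ell(a))$ and $V'=-1/(\ell(b)-\ell(v))$. By (5) and (6),
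$$\frac{d}{dc}\ell(\Theta(c))=\frac{1/\rho_a-1/\rho_b}{v-u}<0.\qquad∎$$

### A.2 Proof of Proposition 4.2

**The symmetric case.** If $a+b=1$, take $p_1=p_2=1/2$ and the constant $c$ with $D(U(c)\|\frac12)=R$. The three conditions hold by symmetry.

**Constructing a family of profiles.** Suppose $a+b<1$. Fix $c_1\in(0,c_0)$ and write $V_1=V(c_1)$. At $(a,V_1)$, equation (2) gives $\rho_a<0<\rho_b$. By the two lemmas, there is a unique $c_*\in(0,c_1)$ with $\rho_a=\rho_b$ at $(U(c_*),V_1)$. It is continuous in $c_1$ by the implicit function theorem.

Put
$$\omega(c)=\frac{-\Theta'(c)}{V(c)-U(c)}>0,\qquad
F(y)=V_1-\Theta(c_1)-\int_y^{c_1}(V_1-U(c))\,\omega(c)\,dc.$$
The function $F$ is strictly increasing, and $F(c_1)>0$. Let $c_2$ be the smallest $y\in[c_*,c_1]$ with $F(y)\ge0$. Then $c_2<c_1$, and $c_2$ is continuous in $c_1$. Set
$$p_2=1-\frac{F(c_2)}{V_1-U(c_2)},\qquad p_1=p_2-\int_{c_2}^{c_1}\omega.$$
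Define $c(x)$ on $[p_1,p_2]$ by $x-p_1=\int_{c(x)}^{c_1}\omega$, and extend it by constants. It is Lipschitz, strictly decreasing on $[p_1,p_2]$, and satisfies condition 1.

A change of variables gives
$$\int_{p_1}^1(V_1-u(x))\,dx=V_1-\Theta(c_1).$$
The integrand exceeds the right-hand side, so $p_1>0$. The identity then says that $m(p_1)=\Theta(c_1)$. Condition 3 holds because $c_2\ge c_*$, and either $c_2=c_*$ or $p_2=1$.

**Matching the rate.** The value $J(p_1)=\int D(f_{p_1}\|\Theta(c_1))$ is continuous in $c_1$. As $c_1\to0$, the profile tends uniformly to $(a,b)$ and $\Theta(c_1)\to\theta(a,b)$. Hence $J(p_1)\to I^*$.

As $c_1\to c_0$, we have $V_1\to t_0$. Equation (8) gives $\rho_a>0$ at $(U(c_*),V_1)$, so
$$D(V_1\|U(c_*))<\lambda(V_1-t_0)\to0.$$
Thus $c_*\to c_0$, the profile tends uniformly to $(t_0,t_0)$, and $J(p_1)\to0$. By the intermediate value theorem, some $c_1$ gives $J(p_1)=R$.

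**Feasibility.** For any switching profile, $m'=v-u$. Conditions 1 and 2 therefore give $m=\Theta\circ c$ on $[p_1,p_2]$. On that interval,
$$J'=-\ell(m)(v-u)+h(u)-h(v)=0,$$
which proves (3).

Moving the split below $p_1$ replaces values $V(c(p_1))$ by $U(c(p_1))$. These have equal divergence from $\Theta(c(p_1))$, so $J(p)\le\int D(f_p\|\Theta(c(p_1)))=R$. The case $p>p_2$ is the same. ∎

## B Proof of Theorem 5.1

Constants below depend only on $a$, $b$ and the profile. We take $n\ge\max\{2,1/p_1\}$.

**Type I error.** We follow Li et al. (2024). Under the prior $\theta$, the ratio $Q(z^t)/B_\theta(z^t)$ is a nonnegative supermartingale that starts at one and dominates $1/w_t$. Ville's inequality gives the claim.

**A potential that is bounded below.** Let $\mu_t\in\{a,b\}$ be the mean of query $t$ under $H_1$. Alongside $M$ and $G$, keep the running sum
$$L=\sum_t(\ell(q_t)-\ell(\mu_t))(z_t-q_t).$$
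At a pair $(u,v)$, define
$$Y=G-\tau M,\qquad X=L-\kappa M,$$
$$\Pi_a=X+\rho_aY,\qquad\Pi_b=X+\rho_bY,\qquad\Pi=\max\{\Pi_a,\Pi_b\}.$$

We evaluate these at the current pair $(u_j,v_i)$. Both coordinates of this pair are nondecreasing in time, and each step moves one of them by $O(1/n)$. The pair stays in the compact rectangle $[u(1),u(0)]\times[v(0),v(1)]$. On this rectangle, all the coefficients are smooth, and $\rho_a\ge\rho_b$ by condition 3 and Lemma A.1.

Divide each step into observing the label and then moving the pair. By (5), observing a low label leaves $\Pi_a$ unchanged, and observing a high label leaves $\Pi_b$ unchanged. By (6), with the running sums fixed,
$$\partial_u\Pi_a=Y\,\partial_u\rho_a,\qquad
\partial_v\Pi_b=Y\,\partial_v\rho_b.\tag{10}$$

During the opening block, the pair stays at $(u(1),v(0))$. Either $\rho_a=\rho_b$ there, or $p_2=1$ and the block contains only high queries. In both cases $\Pi_b=0$ at the end of the block, so $\Pi\ge0$.

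After the block there are two cases.

- If $Y>0$, then $\Pi=\Pi_a$ and the query is low. The label leaves $\Pi_a$ unchanged and changes $Y$ by $O(1)$. Since $|M|\le n$, moving $u$ changes $Y$ by a further $O(1)$. Thus $Y\ge-C$ throughout the move. By (7) and (10), $\Pi_a$ falls by at most $C/n$.
- If $Y\le0$, then $\Pi=\Pi_b$ and the query is high. In the same way, $Y\le C$ while $v$ moves. By (7) and (10), $\Pi_b$ falls by at most $C/n$.

Hence $\Pi$ falls by at most $C/n$ per step.

Before the last query, $i=j=k$ for some $k$ with $k/n$ within $1/n$ of $[p_1,p_2]$. Observe the last label without moving the pair. At $(u_k,v_k)$ we have $\kappa=0$ and $0<\rho_b\le\rho_a\le C$. For every label sequence, therefore,
$$L\ge-C-C\max\{Y,0\}.\tag{11}$$

**Two likelihood ratios.** We use the identity
$$\log\frac{B_q(z)}{B_y(z)}=D(q\|y)+(\ell(q)-\ell(y))(z-q).$$
Each position is filled exactly once, and position $k'$ contributes $D(q_t\|\mu_t)=c(k'/n)$ whichever query fills it. Thus
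$$\log\frac{Q^0(z^n)}{P_1(z^n)}=n\int_0^1c+L+O(1).\tag{12}$$

Let $r\in\{k-1,k\}$ be the number of high queries, and write $\bar q=\bar q_r$ and $\theta_k=\theta(u_k,v_k)$. By (3) and Lipschitz continuity, $\bar q=\theta_k+O(1/n)$ and $\sum_tD(q_t\|\theta_k)=nR+O(1)$. Hence
$$\log\frac{Q^0(z^n)}{B_{\bar q}(z^n)}=nR+Y+O(1).\tag{13}$$

**A sufficient condition for rejection.** Suppose that $Q^0(z^n)/B_{\bar q}(z^n)\ge n^2e^{nR}$. Since $\bar q$ is the average of the $q_t$, the arithmetic–geometric mean inequality shows that this ratio is at most one when all labels are equal. So the observed frequency $\hat\theta$ lies in $(0,1)$, and $\gamma=\ell(\hat\theta)-\ell(\bar q)$ belongs to $\Gamma$. The same inequality gives
$$\frac{Q^\gamma(z^n)}{B_{\hat\theta}(z^n)}
=\frac{Q^0(z^n)}{B_{\bar q}(z^n)}\cdot
\frac{(1-\bar q+\bar qe^\gamma)^n}{\prod_t(1-q_t+q_te^\gamma)}
\ge n^2e^{nR}.$$
As $|\Gamma|\le n^2$, we obtain $w_n\le\alpha$.

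**Type II error.** If the test retains $H_0$, the last step and (13) give $Y\le2\log n+C$. By (11) and (12),
$$P_1(z^n)\le n^Ce^{-n\int_0^1 c}\,Q^0(z^n).$$
Summing over the retaining sequences completes the proof, because $Q^0$ is a probability law. ∎

## C Proof of Theorem 5.2

**From a pool to two sources.** Any pool test can be simulated with two sources. Generate the pool privately. When the test asks for the label of $\mathbf s$, make a high query with probability $(\eta(\mathbf s)-a)/(b-a)$, and a low query otherwise. This reproduces the law of the test under $H_1$ and under every prior $\theta$. It also preserves label-blindness. By padding, we may assume that exactly $n$ queries are made. Let $r$ be the number of high queries.

Given a profile, let $\bar u_k$ and $\bar v_k$ be its averages over $[\frac{k-1}n,\frac kn]$. Let $\mathsf Q$ be the law under which the $k$th high label has mean $\bar v_k$, the $k$th low label has mean $\bar u_{n+1-k}$, and all these labels are independent.

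**Lemma C.1.** *Suppose the profile takes values in a compact subinterval of $(0,1)$. Consider two-source tests of level $e^{-nR+o(n)}$ and a set $A\subseteq[0,1]$ with $\sup_AJ<R$. Then $\mathsf Q(\text{reject},\ r/n\in A)\to0$. If also $\mathsf Q(r/n\in A)\to1$, the Type II error is at least $\exp(-n\sup_AK-o(n))$.*

*Proof.* Generate all $2n$ potential labels in advance, and fix $k\in\{0,\dots,n\}$. On $\{r=k\}$, the log-likelihood ratio of the transcript under $\mathsf Q$ against the null with prior $m(k/n)$ equals a fixed sum of $n$ independent bounded terms. By Jensen's inequality, this sum has mean at most $nJ(k/n)$. The corresponding sum against $H_1$ has mean at most $nK(k/n)$.

Let $\mathcal G$ be the event that neither realized log-likelihood ratio exceeds its bound by more than $n^{2/3}$. Hoeffding's inequality and a union bound over $k$ give $\mathsf Q(\mathcal G)\to1$. Changing measure separately for each $k$,
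$$\mathsf Q(\text{reject},\ r/n\in A,\ \mathcal G)
\le(n+1)\,e^{n\sup_AJ+n^{2/3}}e^{-nR+o(n)}\to0.$$
Similarly,
$$P_1(\text{retain})\ge e^{-n\sup_AK-n^{2/3}}\,\mathsf Q(\text{retain},\ r/n\in A,\ \mathcal G).$$
Both claims follow. ∎

**Upper bound on the exponent.** Take any feasible profile, and replace each value $y$ by $(1-\varepsilon)y+\varepsilon/2$. By convexity, the new profile has $J\le(1-\varepsilon)R$, and $K$ increases by at most $O(\varepsilon)$. Apply Lemma C.1 with $A=[0,1]$ and let $\varepsilon\to0$. A switching profile is feasible and has $K\equiv\int c$, so
$$\limsup_n-\frac1n\log\beta_n\le E(R)\le\int_0^1c.$$
This bound applies to every two-source test. Applying it to Algorithm 1 and using Theorem 5.1 gives $E(R)=\int c$.

**Lower bound for a pool.** Take $a<a'<b'<b$ with $I^*(a',b')>R$. The sets $\{\eta\le a'\}$ and $\{\eta\ge b'\}$ have positive probability. Each therefore contains at least $n$ pool points, except on an event of probability $e^{-\Omega(N)}$. On that event, retain $H_0$.

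Otherwise, we can simulate a source with mean $a'$ or $b'$ by choosing at random, with suitable probabilities, between one unused point from each set. Under $H_0$, the labels remain i.i.d. Run Algorithm 1 for $(a',b')$, renaming the classes if needed. Since $N/n\to\infty$, this achieves the value of (1) for $(a',b')$.

Finally, let $(a',b')\to(a,b)$. The constraints in (1) do not involve $a$ or $b$, and the objective converges uniformly over profiles. Hence the values converge to $E(R)$. ∎

## D Proof of Theorem 5.3

**The label-blind exponent.** For $0<p<1$, make $r=\lfloor np\rfloor$ high queries and $n-r$ low queries. Reject if the observed frequencies satisfy
$$J(r/n;\hat u,\hat v)\ge R+\frac{2\log(n+1)}n.$$
There are at most $(n+1)^2$ frequency pairs. Each has probability at most $e^{-nJ}$ under any null, and at most $e^{-nK}$ under $H_1$. The test therefore has level $\alpha$, and by compactness its exponent is at least $E_p(R)$. The pool simulation of Appendix C is label-blind, so this exponent is also achievable with a pool. The splits $0$ and $1$ have $E_p=0$.

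Conversely, for a label-blind test, the law of $r$ is the same under all hypotheses. Condition on a value $r_n$ of probability at least $1/(n+1)$. This multiplies each error by at most $n+1$. Along any subsequence with $r_n/n\to p$, take the minimizer defining $E_p(R)$ and mix it with $1/2$ as in Appendix C. Lemma C.1, applied with a small neighborhood of $p$, bounds the exponent by $E_p(R)$.

**The symmetric case.** The inequalities $E_{\rm sp}\le E\le E_{\rm H}$ now hold in general. If $a+b=1$, convexity and the symmetry $(u,v)\mapsto(1-v,1-u)$ give a minimizer for $E_{1/2}$ with $u+v=1$. For this pair, $J$ is largest at $p=1/2$, and $K$ does not depend on $p$. Hence $E_{\rm H}\le E_{1/2}$, and all three exponents agree.

**The strict inequalities.** Let $a+b<1$, and take the profile of Proposition 4.2. If $p>p_1$, then $v$ is nonconstant on $[0,p]$. If $p<p_2$, then $u$ is nonconstant on $(p,1]$. Since $p_1<p_2$, at least one of these holds for every $p$.

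Replace $v$ and $u$ by their averages over these two intervals. This preserves $m(p)$ and does not increase $J(p)$. By strict convexity, the new cost $\bar K(p)$ is less than $K(p)=E(R)$. Since $\bar K$ is continuous on $[0,1]$,
$$E_{\rm sp}(R)\le\max_p\bar K(p)<E(R).$$

Next, average the switching profile with a constant profile that attains $E_{\rm H}$. The result is feasible. By strict convexity, its cost is below $(E+E_{\rm H})/2$ at every $p$. Continuity in $p$ gives $E<(E+E_{\rm H})/2$, so $E<E_{\rm H}$. ∎

## E Proof of Theorem 5.4

**A fixed point.** For $0<p<1$, let $W_p=(u,v)$ be the minimizer defining $E_p(R)$. It is unique by strict convexity. It is continuous in $p$ by the maximum theorem, since the convex constraint is strictly feasible. Either $W_p=(a,b)$ or $J(p;W_p)=R$, so $I^*(W_p)\ge R$.

Clipping both coordinates to $[a,b]$ increases neither $J$ nor $K$. Nor does then replacing $u$ by $v$ when $u>v$. Hence $a\le u<v\le b$.

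Let $\pi(W)$ be the unique maximizer of $J(\cdot\,;W)$. Since $J(p;W)\le h(p)$, the continuous map $p\mapsto\pi(W_p)$ sends the compact interval $\{p:h(p)\ge R\}$ into itself. Let $p^\circ$ be a fixed point, and put $W^\circ=W_{p^\circ}$. Then
$$I^*(W^\circ)=J(p^\circ;W^\circ)=R,\qquad K(p^\circ;W^\circ)\le E_{\rm sp}(R).$$

**The split is forced.** Fix a small $\varepsilon>0$. Move the coordinates of $W^\circ$ apart, each by less than $\varepsilon$, to obtain a pair $W$ with
$$R<I^*(W)<\frac R{1-\varepsilon},\qquad
\sup_{|p-p^\circ|\ge\varepsilon}J(p;W)<R.$$
Under $W$, the test rejects with probability tending to one. By Lemma C.1, it must then satisfy $|r/n-p^\circ|<\varepsilon$ with probability tending to one.

**A change of measure.** Let $\mathsf Q'$ generate the first $\lfloor(1-\varepsilon)n\rfloor$ labels from $W$, and the remaining labels from Bernoulli($\theta(W)$). Both coordinates of $W$ have divergence $I^*(W)$ from $\theta(W)$. By Azuma's inequality, the log-likelihood ratio of $\mathsf Q'$ against the null with prior $\theta(W)$ is at most $(1-\varepsilon)nI^*(W)+n^{2/3}$, with probability tending to one. The level constraint therefore gives $\mathsf Q'(\text{retain})\to1$.

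By the previous step, the first part contains $np^\circ+O(\varepsilon n)$ high queries, with probability tending to one. A second use of Azuma's inequality bounds the log-likelihood ratio of $\mathsf Q'$ against $(a,b)$ by $n(K(p^\circ;W^\circ)+O(\varepsilon))$, again with probability tending to one. Consequently,
$$\beta_n'\ge(1-o(1))\exp\big(-n(E_{\rm sp}(R)+O(\varepsilon))\big).$$
Letting $\varepsilon\to0$ completes the proof. ∎
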